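# On Near-Best Sparse Signal Approximations by Weighted Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Divorra Escoda, Granai and Vandergheynst proved that greedy algorithms guided by *a priori* weights select correct atoms until their error falls below a threshold of order $\sqrt m$ times the best $m$-term error. We remove the factor $\sqrt m$ from the resulting approximation guarantee. Under their hypothesis, the first $m$ distinct atoms found by a suitably damped Weighted Matching Pursuit approximate the signal within the factor $\max\{1,w/\Delta\}$ of the optimum. Here $w$ is the largest weight of a wrong atom and $\Delta$ is the slack in their coherence condition. No algorithm that keeps its first greedy atom has a smaller factor valid for all $m$. The proof needs no incoherence among the wrong atoms. We determine exactly which step sizes give a factor independent of $m$, and we show that Weighted Orthogonal Matching Pursuit has no such guarantee: it may need of the order of $m^2$ atoms.

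**Index Terms**

Sparse Approximations, Weighted Matching Pursuit, *A Priori* Knowledge, Cumulative Coherence, Lebesgue-type Inequalities, Shrinkage.

**Contents**

- I. Introduction
- II. Recovery of General Signals: Known Guarantees
- III. Weighted-MP Beyond the First Wrong Atom
- IV. Approximations with Weighted-OMP
- V. Examples: Sharpness of the Results
- VI. Conclusions
- Appendix

## I. Introduction

Let $\sigma_m(f)$ be the infimum of the errors with which a signal $f$ can be approximated by $m$ atoms of a dictionary. Computing an optimal approximant is intractable in general. One therefore asks how close to $\sigma_m(f)$ a greedy method can come, such as Matching Pursuit (MP) [4] or its orthogonal version (OMP).

Tropp [2] and Gribonval and Vandergheynst [3] gave answers for dictionaries of small cumulative coherence. Divorra Escoda, Granai and Vandergheynst [1] extended them to selection rules in which every atom carries a weight expressing *a priori* knowledge. These analyses all end when the first atom outside the optimal set is selected. At that moment the error may still be of order $\sqrt m\,\sigma_m(f)$.

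This paper follows the algorithm past that moment. The key observation is that, if the step is short enough, every wrong selection of MP brings the residual closer to the span of the correct atoms. The total energy of all wrong selections is therefore controlled by the optimal error. Our results are the following:

- An extension of the main theorem of [1] from the first wrong selection to the $k$th, with $m/k$ in place of $m$.
- An error bound for exactly $m$ atoms whose constant is independent of $m$ and best possible.
- Exponential convergence down to the optimal error itself, with constant one.
- Exact recovery of the best $m$-term approximant, with no condition on the residual, when the prior is discriminating enough.
- Examples showing that the restriction on the step is necessary, and that orthogonalization destroys the $m$-independent bound.

## II. Recovery of General Signals: Known Guarantees

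We use the following notation.

- $\mathcal H$ is a real Hilbert space and $\mathcal D=\{g_i:i\in\Omega\}$ is a family of more than $m$ unit vectors. It need not be finite or complete.
- The weights are $w_i\in(0,1]$, and $h_i=w_ig_i$.
- For finite $\Lambda\subset\Omega$, $P_\Lambda$ is the orthogonal projector onto $\operatorname{span}\{g_i:i\in\Lambda\}$, and $Q_\Lambda=I-P_\Lambda$.
- $\Gamma\subset\Omega$ has $m$ elements, and $\sigma=\|Q_\Gamma f\|$. The set $\Gamma$ is *optimal* if $\sigma=\sigma_m(f)$. Optimality is assumed only where stated.
- The quality of the prior is described by $w=\sup_{j\notin\Gamma}w_j$ and $\epsilon_{max}=\max_{i\in\Gamma}(1-w_i^2)$.
- The weighted cumulative coherence of [1] is
$$\mu_1^w(m)=\sup_{|\Lambda|=m}\ \sup_{j\notin\Lambda}\ \sum_{l\in\Lambda}|\langle h_j,h_l\rangle| .$$
When all weights equal 1 it is written $\mu_1(m)$. The coherence is $\mu_0=\mu_1(1)$, and $\mu_1(m)\le m\mu_0$.

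The algorithms start from $r_0=f$ and have a weakness factor $\alpha\in(0,1]$. Iteration $n\ge0$ selects any index $i_n$ with
$$|\langle r_n,h_{i_n}\rangle|\ge\alpha\sup_{i\in\Omega}|\langle r_n,h_i\rangle| .\tag{1}$$
For $\alpha=1$ we assume that such an index exists. Put $c_n=\langle r_n,g_{i_n}\rangle$ and $S_n=\{i_0,\dots,i_{n-1}\}$. *Weighted-OMP* sets $r_{n+1}=Q_{S_{n+1}}f$. *Weighted-MP with step* $\nu\in(0,1]$ sets
$$r_{n+1}=r_n-\nu c_ng_{i_n},\qquad\text{so that}\qquad\|r_{n+1}\|^2=\|r_n\|^2-\nu(2-\nu)c_n^2 .\tag{2}$$
The Weighted-MP of [1] is the undamped case $\nu=1$. Damping is a standard device, known as shrinkage in boosting [5] and also used in greedy approximation [6].

Iteration $n$ is *wrong* if $i_n\notin\Gamma$. We write $S$ for the set of the first $m$ distinct indices selected, or of all selected indices if there are never $m$ of them. The approximant $P_Sf$ is the back-projection of Mallat and Zhang [4].

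### A. Greedy Algorithms up to the First Wrong Atom

**Theorem 1** (Divorra Escoda, Granai and Vandergheynst [1, Theorem 5]). *Let $\alpha=1$, let $\Gamma$ be optimal, and put*
$$\lambda=1-\epsilon_{max}-\mu_1^w(m-1),\qquad\mu=\mu_1^w(m),\qquad\Delta=\lambda-\mu .\tag{3}$$
*If $\Delta>0$, then Weighted-MP and Weighted-OMP select atoms of $\Gamma$ as long as*
$$\|r_n\|^2>\sigma^2\Big(1+\frac{m\lambda w^2}{\Delta^2}\Big).\tag{4}$$

The unweighted versions are in [2] and [3]. The exponential decay proved in [3] and [1, Theorem 6] also requires (4).

### B. Lebesgue-type Inequalities

Later work reduced the factor $\sqrt m$ for unweighted OMP by allowing more than $m$ atoms. After results of Donoho, Elad and Temlyakov [7] and of Temlyakov and Zheltov [8], Livshitz obtained the following.

**Theorem 2** (Livshitz [9]). *If $m\mu_0\le1/20$, then OMP satisfies $\|r_{2m}\|\le3\sigma_m(f)$ for every $f$.*

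See [10] for refinements. Zhang [11] and Livshitz and Temlyakov [12] proved bounds with $O(m)$ atoms under restricted isometry or unconditionality assumptions.

Constant factors are also known for other algorithms. The two-phase methods of [13], [14] give one with $m$ atoms when $m\mu_1(m)$ is small. CoSaMP [15] gives one under a restricted isometry assumption, and $\ell_1$ minimization is stable when $(2m-1)\mu_0<1$ [16].

For MP, the closest result we know beyond [3] is again due to Livshitz [17]. If $\sup_m\mu_1(m)<1/3$, signals with $\ell_p$ coefficients, $1\le p<2$, satisfy $\|r_n\|=O(n^{1/2-1/p})$. His proof also rests on a monotone quantity, namely the $\ell_p$ norm of the coefficients of the residual.

These results all restrict how atoms outside $\Gamma$ interact with one another. Conditions that involve only inner products with the relevant atoms appear in [2] and recently in [18], but there the analysis stops before the first wrong selection.

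## III. Weighted-MP Beyond the First Wrong Atom

### A. Influence of Wrong Atoms on Sparse Approximations

**Definition 1.** Let $\lambda\in(0,1]$ and $\mu\ge0$. The set $\Gamma$ is *$(\lambda,\mu)$-separated* if
$$\|h_i\|^2-\sum_{l\in\Gamma\setminus\{i\}}|\langle h_i,h_l\rangle|\ge\lambda\quad(i\in\Gamma),\qquad\sum_{l\in\Gamma}|\langle h_j,h_l\rangle|\le\mu\quad(j\notin\Gamma).\tag{5}$$
For such a set we define
$$\theta=\frac{\mu}{\alpha\lambda},\qquad\Delta=\alpha\lambda-\mu,\qquad\kappa=\nu(2-2\theta-\nu).\tag{6}$$

Under the hypothesis of Theorem 1, the values (3) satisfy (5). Condition (5) asks for less, since it allows atoms outside $\Gamma$ to be arbitrarily close to one another. Throughout Sections III and IV, $\Gamma$ is $(\lambda,\mu)$-separated.

**Theorem 3.** *Run Weighted-MP on any $f\in\mathcal H$ with a step $\nu\le2(1-\theta)$.*

1) *If iteration $n$ is the $k$th wrong iteration, then*
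$$\|r_n\|^2\le\sigma^2\left(1+\frac{m\,w^2}{\alpha^2\lambda\,[(1-\theta)^2+(k-1)\kappa]}\right).\tag{7}$$

2) *If $\nu<2(1-\theta)$ and $|S_n|\ge m$, then*
$$\|f-P_{S_n}f\|^2\le\sigma^2\max\left\{1,\ \frac{m}{|S_n|}\cdot\frac{w^2}{\alpha^2\lambda^2\kappa}\right\}.\tag{8}$$

For $k=1$, the right-hand side of (7) is the threshold (4). Whenever $\Delta>0$, the step $\nu=1-\theta$ is admissible and maximizes $\kappa$, and it gives $\alpha^2\lambda^2\kappa=\Delta^2$. With this step, $m$ atoms give an error at most $\max\{1,w/\Delta\}\sigma$. As soon as $|S_n|\ge m\max\{1,w^2/\Delta^2\}$, the error is at most $\sigma$.

The proof uses two lemmas. Put $M(r)=\max_{i\in\Gamma}|\langle r,h_i\rangle|$. By (1),
$$\alpha M(r_n)\le w_{i_n}|c_n| .\tag{9}$$
Parts (a)–(c) of the first lemma are standard estimates, of the kind used in [1]–[3].

**Lemma 1.** *Let $r\in\mathcal H$ and $\Lambda\subset\Gamma$, and write $P_\Lambda r=\sum_{l\in\Lambda}z_lh_l$. Then:*

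(a) $|z_l|\le M(r)/\lambda$ *for every $l\in\Lambda$;*

(b) $|\langle P_\Lambda r,h_j\rangle|\le\alpha\theta M(r)$ *for every $j\notin\Gamma$;*

(c) $\|P_\Gamma r\|^2\le mM(r)^2/\lambda$;

(d) $\|P_\Gamma r-P_\Lambda r\|^2\le|\Gamma\setminus\Lambda|\,M(r)^2/\lambda^2$.

*Proof:* Write $M=M(r)$. If $i\in\Lambda$ maximizes $|z_i|$, then (5) gives
$$M\ge|\langle r,h_i\rangle|=|\langle P_\Lambda r,h_i\rangle|\ge\lambda|z_i| .$$
This is (a), and (b) follows from (a) and (5).

Write $P_\Gamma r=\sum_{i\in\Gamma}x_ih_i$. By (a), $|x_i|\le M/\lambda$. The identity $\|P_\Gamma r\|^2=\sum_ix_i\langle r,h_i\rangle$ now gives (c).

For (d), let $d=P_\Gamma r-P_\Lambda r$. This vector is orthogonal to $h_l$ for $l\in\Lambda$. For $i\in\Gamma\setminus\Lambda$, (5) gives $\sum_{l\in\Lambda}|\langle h_l,h_i\rangle|\le1-\lambda$, and hence
$$|\langle d,h_i\rangle|\le M+(1-\lambda)M/\lambda=M/\lambda .$$
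Therefore
$$\|d\|^2=\langle d,P_\Gamma r\rangle=\sum_{i\in\Gamma\setminus\Lambda}x_i\langle d,h_i\rangle\le|\Gamma\setminus\Lambda|\,M^2/\lambda^2 .\qquad\blacksquare$$

The next lemma is the central one. It holds for all subsets of $\Gamma$ at once, so the subset may be chosen after the run is known.

**Lemma 2.** *Let $\Lambda\subset\Gamma$ and consider Weighted-MP. If $i_n\in\Lambda$, then $Q_\Lambda r_{n+1}=Q_\Lambda r_n$. If $i_n\notin\Gamma$, then*
$$\|Q_\Lambda r_n\|\ge(1-\theta)|c_n| ,\tag{10}$$
$$\|Q_\Lambda r_{n+1}\|^2\le\|Q_\Lambda r_n\|^2-\kappa c_n^2 .\tag{11}$$

*Proof:* The first assertion is immediate from (2). Let $j=i_n\notin\Gamma$. Lemma 1(b) and (9) give
$$w_j|\langle P_\Lambda r_n,g_j\rangle|\le\alpha\theta M(r_n)\le\theta w_j|c_n| .$$
Since $\langle Q_\Lambda r_n,g_j\rangle=c_n-\langle P_\Lambda r_n,g_j\rangle$, we obtain
$$c_n\langle Q_\Lambda r_n,g_j\rangle\ge(1-\theta)c_n^2 .$$
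The Cauchy–Schwarz inequality gives (10). Moreover,
$$\|Q_\Lambda r_{n+1}\|^2=\|Q_\Lambda r_n\|^2-2\nu c_n\langle Q_\Lambda r_n,g_j\rangle+\nu^2c_n^2\|Q_\Lambda g_j\|^2 ,$$
and $\|Q_\Lambda g_j\|\le1$ gives (11). ∎

Let $J$ be the set of wrong iterations. Lemma 2 with $\Lambda=\Gamma$ yields, for every $n$,
$$\|Q_\Gamma r_n\|^2+\kappa\sum_{l\in J,\ l<n}c_l^2\le\sigma^2 .\tag{12}$$

*Proof of Theorem 3:* The hypothesis implies $\theta<1$ and $\kappa\ge0$.

1) Let $l\le n$ be a wrong iteration. By (2), (12), Lemma 1(c) and (9),
$$\|r_n\|^2-\sigma^2\le\|r_l\|^2-\|Q_\Gamma r_l\|^2=\|P_\Gamma r_l\|^2\le\frac{mw^2}{\alpha^2\lambda}\,c_l^2 .$$
On the other hand, (10) and (12) give
$$(1-\theta)^2c_n^2+\kappa\sum_{l\in J,\ l<n}c_l^2\le\sigma^2 .$$
The sum has $k-1$ terms. Hence some wrong iteration $l\le n$ has $c_l^2\le\sigma^2/[(1-\theta)^2+(k-1)\kappa]$, and (7) follows.

2) Put $\Lambda=S_n\cap\Gamma$ and $b=|\Gamma\setminus\Lambda|$. If $b=0$, the error is at most $\sigma$. Suppose that $b\ge1$.

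At least $|S_n\setminus\Gamma|=|S_n|-m+b$ wrong iterations precede $n$. Let $C=\sum_{l\in J,\,l<n}c_l^2$, so that $C\le\sigma^2/\kappa$ by (12). Let $p$ minimize $|c_p|$ among the wrong iterations before $n$. Since $b\le m\le|S_n|$,
$$b\,c_p^2\le\frac{b}{|S_n|-m+b}\,C\le\frac{m}{|S_n|}\,C .$$

The decomposition $Q_\Lambda r_p=Q_\Gamma r_p+(P_\Gamma r_p-P_\Lambda r_p)$ is orthogonal. Thus (12), Lemma 1(d) and (9) give
$$\|Q_\Lambda r_p\|^2\le\sigma^2-\kappa\sum_{l\in J,\ l<p}c_l^2+KC,\qquad K=\frac{m}{|S_n|}\cdot\frac{w^2}{\alpha^2\lambda^2}.$$

Every iteration before $n$ either selects an index of $\Lambda$ or is wrong. Applying Lemma 2 to iterations $p,\dots,n-1$, we find
$$\|Q_\Lambda r_n\|^2\le\sigma^2+(K-\kappa)C\le\sigma^2\max\{1,K/\kappa\}.$$
Finally, $f-Q_\Lambda r_n=(f-r_n)+P_\Lambda r_n$ lies in the span of the atoms of $S_n$. Hence $\|f-P_{S_n}f\|\le\|Q_\Lambda r_n\|$. ∎

### B. Rate of Convergence of Weighted-MP

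Inequality (12) also removes condition (4) from the convergence estimates of [1] and [3].

**Theorem 4.** *Let $\nu\le2(1-\theta)$ and $\rho=1-\nu(2-\nu)\alpha^2\lambda/m$. For all $n\ge l\ge0$, Weighted-MP satisfies*
$$\|r_n\|^2-\sigma^2\le\rho^{\,n-l}\big(\|r_l\|^2-\sigma^2\big).\tag{13}$$

*Proof:* Let $X_n=\|r_n\|^2-\sigma^2$. By (12), Lemma 1(c) and (9),
$$X_n\le\|P_\Gamma r_n\|^2\le\frac{m\,c_n^2}{\alpha^2\lambda}.$$
Now (2) gives $X_{n+1}\le\rho X_n$. Since $\rho\ge0$, this can be iterated. ∎

If fewer than $m$ distinct atoms are ever selected, then $\|f-P_Sf\|\le\lim_n\|r_n\|\le\sigma$. So the bound (8) for $m$ atoms applies to $S$ in every case.

Note that (8) counts atoms, whereas MP may select an atom many times. Theorem 4 controls the running time. If $m$ atoms have not been reached after $n$ iterations, the current approximant already has squared error at most $\sigma^2+\rho^n\|f\|^2$.

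*Remark.* Bounds (7) and (13) use Lemma 1 only through parts (b) and (c) with $\Lambda=\Gamma$. They therefore hold without (5), in the setting of the Exact Recovery Condition of [1], [2]. Let $\lambda>0$ be the least eigenvalue of the Gram matrix of $(h_i)_{i\in\Gamma}$, which gives (c). Let $\alpha\theta$ be the supremum over $j\notin\Gamma$ of the $\ell_1$ norm of the coefficients of $P_\Gamma h_j$ in the basis $(h_i)_{i\in\Gamma}$. Then (b) follows from $\langle P_\Gamma r,h_j\rangle=\langle r,P_\Gamma h_j\rangle$.

### C. Relation with the Weighted Cumulative Coherence

The next two corollaries, proved in the Appendix, allow a direct comparison with Section II.

**Corollary 1.** *Under the hypotheses of Theorem 1, run Weighted-MP with step $\nu=\Delta/\lambda$. Its $k$th wrong iteration cannot occur while*
$$\|r_n\|^2>\sigma_m(f)^2\Big(1+\frac mk\cdot\frac{\lambda w^2}{\Delta^2}\Big),$$
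*and its first $m$ atoms satisfy*
$$\|f-P_Sf\|\le\max\left\{1,\ \frac{w}{1-\epsilon_{max}-\mu_1^w(m-1)-\mu_1^w(m)}\right\}\sigma_m(f).\tag{14}$$
*If $\lambda>2\mu$, the undamped algorithm satisfies*
$$\|f-P_Sf\|\le\max\Big\{1,\frac{w}{\sqrt{\lambda(\lambda-2\mu)}}\Big\}\,\sigma_m(f).$$

**Corollary 2.** *Let $\alpha=1$, let all weights equal 1, and let $f\in\mathcal H$.*

1) *If $\mu_1(m-1)+\mu_1(m)<1$, then MP with step $1-\mu_1(m)/(1-\mu_1(m-1))$ satisfies*
$$\|f-P_Sf\|\le\frac{\sigma_m(f)}{1-\mu_1(m-1)-\mu_1(m)} .$$

2) *If $\mu_1(m)\le1/3$, then undamped MP satisfies, for all $n\ge l$,*
$$\|r_n\|^2\le\sigma_m(f)^2+e^{-2(n-l)/(3m)}\|r_l\|^2 .$$

3) *If $\mathcal D$ is infinite, $\sup_m\mu_1(m)\le1/3$ and $\sigma_m(f)=O(m^{-\tau})$ for some $\tau>0$, then undamped MP satisfies $\|r_n\|=O(n^{-\tau})$.*

In the range of Theorem 2, part 1 gives a factor at most $10/9$ with $m$ atoms, where Theorem 2 gives 3 with $2m$ atoms. Part 3 extends the exponents $\tau\le1/2$ of [17] to all $\tau>0$.

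## IV. Approximations with Weighted-OMP

### A. Exact Recovery of the Best Approximant

The factor in (14) equals one when $w\le\Delta$. If the inequality is strict, more is true, and the update rule no longer matters.

**Theorem 5.** *Suppose that $\Gamma$ is optimal, that all $m$ coefficients of $P_\Gamma f$ are nonzero, and that $w<\Delta$. Then neither Weighted-OMP nor Weighted-MP, with any step, makes a wrong iteration before it has selected all of $\Gamma$. In particular, Weighted-OMP returns $P_\Gamma f$ after $m$ iterations.*

*Proof:* Suppose that $S_n\subsetneq\Gamma$, and pick $i\in\Gamma\setminus S_n$. Write $r_n=Q_\Gamma f+\sum_{l\in\Gamma}z_lh_l$. Then $z_i\ne0$ is the coefficient of $h_i$ in $P_\Gamma f$.

Put $y=Q_\Gamma f+z_ih_i$ and let $j\notin\Gamma$. The vector $f-y+\langle y,g_j\rangle g_j$ is a combination of at most $m$ atoms. Its squared distance from $f$ is $\sigma^2+w_i^2z_i^2-\langle y,g_j\rangle^2$. Optimality therefore forces $|\langle y,g_j\rangle|\le|z_i|$. By (5) and Lemma 1(a),
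$$|\langle r_n,h_j\rangle|\le(w+\mu)\|z\|_\infty<\alpha\lambda\|z\|_\infty\le\alpha M(r_n).$$
So $j$ violates (1), and $i_n\in\Gamma$. For Weighted-OMP the index $i_n$ is new, because $M(r_n)>0$ and $r_n$ is orthogonal to the atoms already selected. ∎

### B. A Bound After Wrong Iterations

When $w\ge\Delta$, Weighted-OMP obeys only a weaker analogue of (7). Section V shows that its order, $m^2/(m+k)$, cannot be improved.

**Proposition 1.** *Let $\Delta>0$. If iteration $n$ is the $k$th wrong iteration of Weighted-OMP, with $k\ge2$, then*
$$\|r_n\|^2\le\sigma^2\left(1+\frac{w^2}{\Delta^2}\min\Big\{m\lambda,\ \frac{4m^2}{\alpha^2(k-1)}\Big\}\right).$$

*Proof:* At the first wrong iteration $l$ we have $Q_\Gamma r_l=Q_\Gamma f$. Inequality (10) uses only the selection rule, and with (9) it gives $M(r_l)\le\lambda w\sigma/\Delta$. Lemma 1(c) and $\|r_n\|\le\|r_l\|$ give the first bound.

For the second we use the argument of Barron, Cohen, Dahmen and DeVore [19]. By Lemma 1(a), $P_\Gamma r_l=\sum_iz_ih_i$ with $\|z\|_1\le Z:=mw\sigma/\Delta$. Put $X_p=\|r_p\|^2-\sigma^2$. We may assume $\sigma>0$ and $X_n>0$, so that $X_p>0$ for $p\le n$. For $p\ge l$, orthogonality gives
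$$\|r_p\|^2=\langle r_p,r_l\rangle\le ZM(r_p)+\tfrac12\big(\sigma^2+\|r_p\|^2\big).$$
Thus $X_p\le2ZM(r_p)$, and
$$X_{p+1}\le X_p-c_p^2\le X_p-\frac{\alpha^2X_p^2}{4Z^2}.$$
Consequently $1/X_{p+1}\ge1/X_p+\alpha^2/(4Z^2)$ for $l\le p<n$. Summing and using $n-l\ge k-1$ completes the proof. ∎

## V. Examples: Sharpness of the Results

In this section $\alpha=1$. The parameters $0<\mu<\lambda\le1$ and $w\in(0,1]$ are fixed, $\theta=\mu/\lambda$, and $m\to\infty$.

### A. A Family of Dictionaries

The atoms of $\Gamma$ are unit vectors $\phi_1,\dots,\phi_m$ of weight 1, with mutual inner products $-(1-\lambda)/(m-1)$. Their Gram matrix has eigenvalue $\lambda$ on the constant vectors, and its other eigenvalues are at least 1. The sum $s=\sum_i\phi_i$ satisfies $\langle s,\phi_i\rangle=\lambda$ and $\|s\|^2=\lambda m$.

The wrong atoms have weight $w$ and are of the form
$$\psi_j=\frac{\theta}{wm}\,s+v_j,\qquad\|v_j\|^2=1-\delta,\qquad\delta=\frac{\theta^2\lambda}{w^2m},$$
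where the $v_j$ are orthogonal to all $\phi_i$. Then $w\langle\psi_j,\phi_i\rangle=\mu/m$, so $\Gamma$ is $(\lambda,\mu)$-separated.

The signal is $f=s+e$ with $e$ orthogonal to all $\phi_i$, so $\sigma=\|e\|$. As long as only wrong atoms have been selected, the residual has the form $r=Us+y$ with $U\in\mathbb R$ and $y$ orthogonal to all $\phi_i$. Its weighted correlations are
$$\langle r,\phi_i\rangle=\lambda U,\qquad w\langle r,\psi_j\rangle=\mu U+w\langle y,v_j\rangle .\tag{15}$$

**Lemma 3.** *Suppose that the Gram matrix of the $v_j$ has eigenvalues at least $A>0$. Let the set $T$ omit at least $b\ge1$ of the $\phi_i$ and contain at most $N$ of the $\psi_j$. With $\omega=\frac{\theta}{wm}\sqrt{N/A}$,*
$$\|f-P_Tf\|\ge(1-\omega\sigma)\Big(\frac1b+\frac1{\lambda m}+\omega^2\Big)^{-1/2}.$$

*Proof:* Choose $b$ omitted atoms of $\Gamma$. Let $\phi\in\operatorname{span}\{\phi_i\}$ have inner product $1/b$ with each of them and $0$ with the other $\phi_i$. Then $\langle\phi,s\rangle=1$, and the spectrum described above gives $\|\phi\|^2\le1/b+1/(\lambda m)$.

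Let $\xi$ be the vector of least norm with $\langle\xi,v_j\rangle=\theta/(wm)$ for all $\psi_j$ in $T$. It is orthogonal to all $\phi_i$, and $\|\xi\|\le\omega$. The vector $\phi-\xi$ is orthogonal to every atom of $T$, and $\langle\phi-\xi,f\rangle\ge1-\omega\sigma$. The claim follows from the Cauchy–Schwarz inequality. ∎

If $A$ is bounded below, the lemma shows that every $m$-element set other than $\Gamma$ has error at least $1-o(1)$ for bounded $\sigma$. Hence
$$\limsup_{m\to\infty}\sigma<1\quad\Longrightarrow\quad\Gamma\text{ is the unique optimal set for large }m.\tag{16}$$

### B. Sharpness of the Constants

**Theorem 6.** *Fix a step with $1-\theta\le\nu<2(1-\theta)$, an integer $k\ge1$ and $\varepsilon>0$. Put $B=(1-\theta)^2+(k-1)\kappa$. For large $m$ there is an example of the above form with the following properties.*

1) *The first $k$ iterations of Weighted-MP select $k$ distinct wrong atoms.*
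2) *$\|r_{k-1}\|^2$ is at least $1-\varepsilon$ times the right-hand side of (7).*
3) *Every set $T$ of at most $m$ atoms containing these $k$ atoms satisfies*
$$\|f-P_Tf\|^2\ge(1-\varepsilon)\frac{kw^2}{\lambda^2B}\,\sigma^2 .$$

*Proof:* We choose linearly independent unit vectors $u_1,\dots,u_k$ and a vector $y_1$ in their span, all independent of $m$. We then set $v_j=\sqrt{1-\delta}\,u_j$ and $e=(\lambda/w)y_1$.

Write the residual as $Us+(\lambda/w)y$, and call a weighted correlation divided by $\lambda$ a *score*. By (15), each $\phi_i$ has score $U$, and $\psi_j$ has score $d=\theta U+\sqrt{1-\delta}\langle y,u_j\rangle$. Selecting $\psi_j$ subtracts $\nu d\mu/(w^2m)$ from $U$ and $\nu d\sqrt{1-\delta}\,u_j$ from $y$. As $m\to\infty$, these formulas tend to the recursion
$$U=1,\qquad d=\theta+\langle y,u_j\rangle,\qquad y\mapsto y-\nu d\,u_j .$$

It suffices to arrange that $\psi_1,\dots,\psi_k$ in turn have strictly the largest absolute score in this recursion, with $\|y_1\|^2$ arbitrarily close to $B$. Indeed, by continuity the same selections then occur for large $m$. We get $\|r_{k-1}\|^2=(1+o(1))\lambda m$ and $\sigma^2=\lambda^2\|y_1\|^2/w^2$. Lemma 3 with $b=N=k$ gives $\|f-P_Tf\|^2\ge k-o(1)$. All three assertions follow.

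*Case $\nu=1-\theta$.* Take the $u_j$ orthonormal and $y_1=\sum_j(\gamma_j-\theta)u_j$, where $1/\theta>\gamma_1>\dots>\gamma_k>1$. The score of $\psi_j$ is $\gamma_j$ before its selection and $\theta\gamma_j<1$ afterwards, so the selections are as required. As $\gamma_1\to1$, $\|y_1\|^2\to k(1-\theta)^2=B$.

*Case $\nu>1-\theta$.* Take $\gamma>1$ so close to 1 that $a=1-\theta/\gamma$ satisfies $a<\nu<2a$. Choose a unit vector $u_k$ and put $z_k=au_k$. For $j=k-1,\dots,1$ define
$$u_j=-\frac{(\nu-a)\,z_{j+1}}{\|z_{j+1}\|^2}+\xi_j,\qquad z_j=z_{j+1}+\nu u_j .$$
Here $\xi_j\ne0$ is orthogonal to $u_{j+1},\dots,u_k$, and its length makes $\|u_j\|=1$. Direct computation gives
$$\langle z_j,u_j\rangle=a,\qquad\|z_j\|^2=\|z_{j+1}\|^2+\nu(2a-\nu).$$
In particular $\|z_j\|\ge a>\nu-a$, so the construction can always be continued.

For $l>j$,
$$\langle z_j,u_l\rangle=\Big(1-\frac{\nu(\nu-a)}{\|z_{j+1}\|^2}\Big)\langle z_{j+1},u_l\rangle .$$
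The factor has modulus less than 1, because $0<\nu(\nu-a)<2a^2$. So $|\langle z_j,u_l\rangle|<a$. For $l<j$ we have $\xi_l\perp z_j$, and
$$|\langle z_j,u_l\rangle|\le(\nu-a)\frac{\|z_j\|}{\|z_{l+1}\|}<a .$$

Thus in the state $y=\gamma z_j$, the atom $\psi_j$ has score $\theta+\gamma a=\gamma>1$, and all other atoms have smaller absolute score. The next state is $\gamma z_{j+1}$. Take $y_1=\gamma z_1$. Then $\|y_1\|^2=\gamma^2[a^2+(k-1)\nu(2a-\nu)]$, which tends to $B$ as $\gamma\to1$. ∎

Letting $k\to\infty$ shows that, for these steps, the constant $w^2/(\lambda^2\kappa)$ in (8) for $m$ atoms is sharp.

For $k=1$, part 3 gives the factor $w/\Delta$ and involves only the first selection. It therefore applies to *every* algorithm that outputs at most $m$ atoms and keeps its first greedy atom. If $w>\Delta$ and $\|y_1\|^2$ is close enough to $B$, then $\Gamma$ is optimal by (16). If also $\lambda=1-\mu$, then $\epsilon_{max}=0$ and both $\mu_1^w(m-1)$ and $\mu_1^w(m)$ tend to $\mu$. So (14) is asymptotically attained within the hypotheses of Theorem 1.

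### C. Failure of Long Steps and of Orthogonalization

**Theorem 7.** *In each of the following cases there are a constant $\zeta>0$ and, for all large $m$, an example of the above form with $\sigma>0$ and the stated property.*

1) *Weighted-MP with a fixed step $\nu>2(1-\theta)$ satisfies $\|f-P_Sf\|^2\ge\zeta m\sigma^2$.*
2) *The first $\lfloor\zeta m^2\rfloor$ iterations of Weighted-OMP are wrong, and*
$$\|r_n\|^2\ge\zeta\,\frac{m^2}{m+n}\,\sigma^2\qquad(n\le\zeta m^2).$$

*Proof:* Let $u_1,u_2,\dots$ be orthonormal and fix $x\in(0,1)$. Put
$$v_j=pu_j-qu_{j+1}\quad(1\le j\le m^2),\qquad p=\sqrt{\frac{1-\delta}{1+x^2}},\qquad q=xp .$$
Write $t=pq<1/2$ and $A=(p-q)^2$. The Gram matrix of the $v_j$ is tridiagonal, with diagonal entries $A+2t$ and off-diagonal entries $-t$. Its eigenvalues are at least $A$, and $A$ has a positive limit.

Take $e=(\beta/p)u_1$, with $\beta>0$ chosen below. Then $\langle e,v_1\rangle=\beta$ and $\langle e,v_j\rangle=0$ for $j>1$. Put $a_0=\mu/w$. For a residual $r=f-\sum_{j\le n}y_j\psi_j$, let $a=a_0-\delta\sum_jy_j$. By (15), the weighted correlations divided by $w$ are
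$$a/\theta\ \text{ for each }\phi_i,\qquad a+ty_n\ \text{ for }\psi_{n+1},\qquad a\ \text{ for }\psi_j,\ j>n+1.\tag{17}$$
For $n=0$, the value for $\psi_1$ is $a_0+\beta$.

*1) Weighted-MP.* Choose $x$ with $\nu x/(1+x^2)>1-\theta$. Then $\gamma=1/(1-\nu t)\le2$ has a limit greater than $1/\theta$. Fix $\eta\in(0,\nu/2)$ such that $(1-\eta)\gamma>1/\theta$ for large $m$. Put $\beta=(\gamma-1)a_0$. Let $N=\lfloor\zeta_0m\rfloor$, where the constant $\zeta_0\in(0,1]$ is so small that $2N\delta\le\eta$.

We claim that $\psi_1,\dots,\psi_N$ are selected in this order, with correlations
$$d_j\in[(1-\eta)\gamma a_0,\ \gamma a_0].$$
Assume this for $j\le n$, where $n<N$. Then $y_j=\nu d_j$, so $a\in[(1-\eta)a_0,a_0]$. We have $d_1=\gamma a_0$, and $d_{n+1}=a+\nu td_n$ for $n\ge1$. Since $1+\nu t\gamma=\gamma$, the correlation $d_{n+1}$ lies in the stated interval. By (17), it exceeds the values for the $\phi_i$ and for the later $\psi_j$.

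For $j\le n$,
$$\langle r_n,\psi_j\rangle=(1-\nu)d_j-\nu\delta\sum_{j<l\le n}d_l+\nu t\,d_{j+1}\mathbf 1_{\{j<n\}} .$$
This lies between $-\eta a_0$ and $(1-\nu/2)\gamma a_0$, so its modulus is less than $d_{n+1}$. The claim is proved.

Thus $S$ omits at least $N$ atoms of $\Gamma$ and contains at most $m$ wrong atoms. Since $\sigma$ is bounded, Lemma 3 gives assertion 1.

*2) Weighted-OMP.* Choose $x>1-\theta$ and $\beta=a_0t/A$. Since $t/A=x/(1-x)^2$, we have $a_0+\beta\ge a_0/(1-x)>a_0/\theta$. So $\psi_1$ is selected first.

Suppose that $\psi_1,\dots,\psi_n$ have been selected, with $1\le n<m^2$. Let $G$ be the Gram matrix of $v_1,\dots,v_n$, and let $\mathbf e_j$ be the coordinate vectors of $\mathbb R^n$. Orthogonality of the residual to the selected atoms reads
$$Gy=a\mathbf 1+\beta\mathbf e_1 .$$
The Neumann series shows that $G^{-1}$ has nonnegative entries. Also
$$G\mathbf 1=A\mathbf 1+t(\mathbf e_1+\mathbf e_n).\tag{18}$$
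Hence the entries of $\pi=G^{-1}\mathbf 1$ lie in $[0,1/A]$. Substituting $y$ into the definition of $a$ gives
$$a\Big(1+\delta\sum_j\pi_j\Big)=a_0-\delta\beta\pi_1 .$$
Therefore $0<a\le a_0$ for large $m$, uniformly in $n$. In particular $\beta\ge at/A$, and (18) yields
$$y_n\ge\frac aA\big[G^{-1}(A\mathbf 1+t\mathbf e_1)\big]_n=\frac aA\big(1-t(G^{-1})_{nn}\big).$$
By symmetry,
$$(G^{-1})_{nn}=(G^{-1})_{11}=\operatorname{dist}\big(v_1,\operatorname{span}\{v_2,\dots,v_n\}\big)^{-2}\le p^{-2}.$$
As $t/p^2=x$, we obtain $ty_n\ge ax/(1-x)$. Hence
$$a+ty_n\ge\frac a{1-x}>\frac a\theta .$$
By (17), the next atom is $\psi_{n+1}$. So the first $m^2$ iterations are wrong.

Apply Lemma 3 with $b=m$ and $N=n$. Here $\omega^2=O(n/m^2)$ and $\sigma$ is bounded, so $\omega\sigma\le1/2$ for $n\le\zeta m^2$ if $\zeta$ is small. Assertion 2 follows. ∎

The boundary step $\nu=2(1-\theta)$ also admits no factor independent of $m$. To see this, apply Theorem 6 with slightly smaller values of $\mu$, for which $\kappa\to0$. Thus, over all $(\lambda,\mu)$-separated sets, **Weighted-MP has an $m$-atom factor independent of $m$ if and only if $\nu<2(1-\theta)$.**

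Part 2 holds for every $\theta\in(0,1)$. In that example OMP needs of the order of $m^2$ atoms to reach any fixed multiple of $\sigma$. If $\theta<1/2$, undamped MP followed by back-projection needs only $m$ atoms on the same signal.

These failures also occur under the precise hypotheses of Theorem 1. For $\lambda=1-\mu$, all weighted inner products between distinct atoms have modulus at most $\mu/(m-1)$, apart from an additional $w^2t$ between consecutive $\psi_j$. Therefore
$$\mu_1^w(m)\le\frac{\mu m}{m-1}+2tw^2 .$$
Take $\lambda=10/19$, $\mu=9/19$, $w=1/4$, $x=1/8$ and $\nu=1$. Then $\theta=9/10$, and $x$ is admissible in both parts of the proof. We have $\epsilon_{max}=0$ and, for large $m$, $\mu_1^w(m)<0.49$. In both parts $\sigma<1/3$ for large $m$, so $\Gamma$ is optimal by (16). Hence neither undamped Weighted-MP nor Weighted-OMP can avoid the factor $\sqrt m$ throughout the range of Theorem 1.

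This last example relies on unequal weights. It says nothing about unweighted dictionaries with $\mu_1(m-1)+\mu_1(m)<1$.

## VI. Conclusions

Under the hypothesis of [1], the value of *a priori* information is measured by the ratio $w/\Delta$. When it is less than one, the weighted greedy algorithms find the best $m$-term approximant. Otherwise it is the best factor, uniformly in $m$, available to an algorithm that keeps its first greedy atom, and damped Weighted-MP with a final projection attains it. Damping is needed exactly when $\theta\ge1/2$, and orthogonalizing at every iteration can cost a factor $\sqrt m$.

As in [1], the parameters of a weighted problem depend on the unknown set $\Gamma$. Any valid lower bound $\lambda$ and upper bound $\mu$ with $\Delta>0$ may be used to set the step. Without weights, the step depends only on the dictionary and on $m$.

## Appendix

*Proof of Corollary 1:* The values (3) satisfy (5). For $\nu=\Delta/\lambda=1-\theta$ we have $\kappa=(1-\theta)^2=\Delta^2/\lambda^2$. For $\nu=1$ we have $\lambda^2\kappa=\lambda(\lambda-2\mu)$. Substitute these values into (7) and (8). If fewer than $m$ atoms are ever selected, use Theorem 4. ∎

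*Proof of Corollary 2:* Every $m$-element set is $(1-\mu_1(m-1),\mu_1(m))$-separated, and the run does not depend on $\Gamma$. So Theorems 3 and 4 apply to every $\Gamma$, and we may take the infimum of $\sigma$. This proves part 1.

For part 2, take $\lambda=2/3$ and $\mu=1/3$. Then $\theta=1/2$, the step $\nu=1$ is allowed in Theorem 4, and $\rho\le e^{-2/(3m)}$.

For part 3, choose $R$ with $\|f\|\le R$ and $\sigma_m(f)\le Rm^{-\tau}$ for all $m$. Choose an integer $L$ with $e^{-2L/3}\le4^{-\tau}/2$, and put $n_j=L(2^j-1)$. Part 2 with $m=2^j$ gives
$$\|r_{n_{j+1}}\|^2\le R^24^{-j\tau}+\tfrac12\,4^{-\tau}\|r_{n_j}\|^2 .$$
By induction, $\|r_{n_j}\|^2\le2R^24^{-(j-1)\tau}$. Since $\|r_n\|$ is nonincreasing, $\|r_n\|=O(n^{-\tau})$. ∎
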